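# From 1/t to 1/t²: Scheduled Momentum in Two-Block Low-Rank Coordinate Descent for Diagonally Constrained SDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that momentum improves the order of convergence of low-rank coordinate descent for diagonally constrained semidefinite programs (SDPs), provided that the variables are swept in two independent blocks. Every instance takes this form once its variables are doubled. On the doubled instance, Mixing Method++ with one instance-independent momentum schedule converges from every start, and its objective approaches its limit at rate $O(t^{-2-\nu})$ for some $\nu>0$. No strict complementarity is needed. From almost every start, the limit solves the SDP if the rank exceeds $n/2$, or if it exceeds $\sqrt{2n}$ and the cost is generic. The constants depend on the instance and on the start.

In contrast, constant momentum guarantees no exponent above $1$. This refutes the local linear convergence theorems stated for the Mixing Method and Mixing Method++. When the solution is unique and constant momentum is sublinear, the schedule squares the worst-case local rate up to logarithms, and no schedule does better. A weighted triangle shows that the two-block structure cannot be dropped.

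## 1 Introduction

**Background.** We study the problem

$$\min_{X\succeq 0}\ \langle C,X\rangle\quad\text{s.t.}\quad X_{ii}=1,\ \ i=1,\dots,n, \tag{1}$$

which includes the MaxCut relaxation, through its Burer–Monteiro factorization [5]:

$$\min_{V\in\mathbb R^{k\times n}}\ f(V):=\langle C,V^\top V\rangle\quad\text{s.t.}\quad \|v_i\|=1\ \ \forall i. \tag{2}$$

The Mixing Method of Wang, Chang and Kolter [21] minimizes $f$ over one column at a time. Kim et al. [14] added a momentum parameter $\beta$ and called the result Mixing Method++. They measured a fivefold speedup on MaxCut, and a further gain when $\beta$ increases during the run. They left a proof of acceleration open.

Existing theory covers two situations. The first is a nondegenerate solution. There, coordinate descent converges linearly [8], and the linearized Mixing Method++ is successive over-relaxation, for which Young [22] proved a square-root speedup on two-block systems. Recent local results for other SDP solvers use similar regularity assumptions [13].

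The second is convexity, under which momentum improves $1/t$ to $1/t^2$ [17]. Flat convex functions with growth of order $p$ admit the rate $t^{-2p/(p-2)}$ [2].

Problem (2) is non-convex and can be degenerate. The usual tool is then the Łojasiewicz inequality. It gives a rate $O(t^{-1-\nu})$ with the same exponent whether or not momentum is used [1, 18]. A gradient inequality alone is known not to permit acceleration in general [23].

**This Paper.** We determine what momentum achieves without convexity or nondegeneracy. Call an instance *bipartite* if its sweep consists of two blocks of mutually non-interacting columns. Doubling the variables makes any instance bipartite. The schedule is the warm-up of [14], with its terminal value raised from $0.8$ to $1$. We call it the *ramp*.

- On every doubled instance and from every start, repeated ramps converge to a critical point, with objective error $O(t^{-2-\nu})$. The limit is almost surely second-order critical, and hence optimal at sufficient rank (Theorem 4.1).
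- Suppose that the solution is unique, has rank at most $k$, and has growth exponent $p>2$. Then the worst-case local error is given in Table 1 (Theorem 4.2).
- The exponent $p$ can be exponentially large in $n$ (Proposition 5.1). So the best exponent valid for all bipartite instances is $1$ with constant momentum and $2$ with a schedule.
- On an undoubled weighted triangle, no schedule improves the exponent (Proposition 5.2).

| Momentum | Instances | Error after $T$ sweeps |
|---|---|---|
| any constant in $[0,1)$ | all | $\Theta(T^{-q})$ |
| any schedule in $[0,1]$ | all | $\Omega(T^{-2q})$ |
| the ramp | bipartite | $O((T/\log T)^{-2q})$ |

*Table 1: Worst case over starts near a unique solution, where $q=p/(p-2)$.*

The new ingredient is Lemma 4.2, which replaces convexity by a Lipschitz vector field. Our results concern the order of convergence on a fixed instance. We do not bound the constants in terms of $n$, and we claim no speedup when $p=2$.

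## 2 Background

**Notation.** Throughout, $n,k\ge2$, and $C$ is symmetric with zero diagonal and columns $c_i$. Norms are Euclidean or Frobenius. We write $\mathcal M=(S^{k-1})^n$, $\operatorname{grad}f$ for the Riemannian gradient on $\mathcal M$, and $f^\star$ for the value of (1). The letters $K$ and $a$ denote positive constants that may change from line to line.

**Mixing Method++.** A *sweep* with momentum $\beta\in[0,1]$ visits $i=1,\dots,n$ in order and replaces $v_i$ by

$$\hat v_i=\frac{(1+\beta)u_i-\beta v_i}{w_i},\qquad u_i=\frac{g_i}{y_i},\qquad g_i=-\sum_{j\ne i}c_{ij}v_j. \tag{3}$$

Here $y_i=\|g_i\|$, and $w_i\in[1,3]$ is the norm of the numerator. The Mixing Method is the case $\beta=0$. The $i$-th column of $\operatorname{grad}f$ is $-2y_i(u_i-\langle u_i,v_i\rangle v_i)$.

**Low-rank Landscape.** We use the following result.

**Theorem 2.1** (Boumal, Voroninski and Bandeira [4]). *Every second-order critical point of (2) solves (1) if $k>n/2$. The same holds for almost every $C$ if $k(k+1)/2>n$.*

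**Semialgebraic Geometry.** We need these standard facts [3, 7].

- **(S1)** Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function.
- **(S2)** The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- **(S3)** A semialgebraic curve $z(E)$ has a convergent Puiseux expansion at $E=0^+$, which can be differentiated termwise. In particular, if $\|z(E)\|=\Theta(E^\rho)$ with $\rho\geq0$, then $\|Ez'(E)\|=(\rho+o(1))\|z(E)\|$.
- **(S4)** In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals, with the function $C^1$ and monotone on each interval.
- **(S5)** The function $f$ has finitely many critical values on $\mathcal M$.

**Lipschitz Selection.** Our last tool is a finiteness principle.

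**Theorem 2.2** (Fefferman and Shvartsman [9]). *Let $\Gamma$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. Suppose that on every set of at most $2^m$ points there is a $B$-Lipschitz map $Y$ with $Y(z)\in\Gamma(z)$. Then such a map exists on the whole space, with Lipschitz constant at most $\gamma_mB$. The factor $\gamma_m$ depends only on $m$.*

## 3 Scheduled Mixing Method++

**Towards Two Blocks.** We call $C$ *bipartite* if there is an $n_1$ such that $c_{ij}=0$ whenever $i,j\le n_1$ or $i,j>n_1$. A sweep then consists of two half-sweeps, and the updates within one half do not affect each other.

For general $C$, we adapt the doubling of Golub and Varga [10]. Let $D=\operatorname{diag}(1+\|c_i\|_1)$ and $A=D-C$, so that $A\succeq I$. The *doubled instance* has cost matrix

$$\tilde C=-\frac12\begin{pmatrix}0&A\\A&0\end{pmatrix}$$

and objective $\tilde f(U,W)=-\langle UA,W\rangle$ on $\mathcal M\times\mathcal M$.

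**Observation 3.1.** *On the doubled instance, $y_i\ge1/2$ always holds, and*

$$\tilde f(U,W)+\operatorname{tr}D=\tfrac12f(U)+\tfrac12f(W)+\tfrac12\langle (U-W)A,\,U-W\rangle. \tag{4}$$

*Proof.* The $i$-th column of $WA$ has norm at least $D_{ii}-\|c_i\|_1=1$. For (4), expand the last term and use $\langle UA,U\rangle=\operatorname{tr}D-f(U)$. ∎

Thus the minimizers of $\tilde f$ are the pairs $(V,V)$ with $V$ minimizing $f$. A doubled sweep costs about two ordinary ones.

**The Schedule.** The *ramp of length $T$* is

$$\beta_t=1-T^{-t/T},\qquad t=1,\dots,T. \tag{5}$$

This is the rule $\beta(1-e^{-\alpha t/T})$ of [14, Section 5.5] with $\beta=1$ and $\alpha=\log T$. It spends equal time at each dyadic scale of $1-\beta_t$.

> **Algorithm 1: Scheduled Mixing Method++**
>
> **Input:** a bipartite cost matrix and a feasible start.
>
> **for** $T=2,4,8,\dots$ **do** $T$ sweeps of (3) with the momenta (5).

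## 4 Convergence Analysis

Let $V_t$ be the iterate after $t$ sweeps. The proofs are given in Sections 6 and 7. We use the following condition from [14, 21], which holds automatically on doubled instances.

**Assumption 4.1.** There is a $\delta>0$ such that $y_i\ge\delta$ at every update.

The first lemma describes one update. Part (a) is from [14]. Part (c) says that, for $\beta$ near $1$, the update almost reverses its column of the gradient.

**Lemma 4.1.** *Let $d=\|\hat v_i-v_i\|$. Let $G$ and $\hat G$ be the $i$-th column of $\operatorname{grad}f$ before and after (3). Then:*

*(a) $f$ decreases by at least $\frac12(1-\beta)y_id^2$;*

*(b) $d/2\le\|u_i-v_i\|\le5d$, and $\|G\|,\|\hat G\|\le6y_id$;*

*(c) $\|G+\hat G\|\le2y_i\big((1-\beta)d+4d^2\big)$.*

Sharp rates need a measure of degeneracy. We say that *the solution is unique* if (1) has exactly one solution and it equals $V^{\star\top}V^\star$ for some $V^\star\in\mathcal M$. In that case, put

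$$F=f-f^\star,\qquad \ell(V)=\min_{Q\in O(k)}\|QV-V^\star\|.$$

By (S1), (S3) and the bound $F\le K\ell^2$, there is a rational $p\ge2$ with

$$\max\{\ell(V):F(V)\le E\}=\Theta(E^{1/p})\qquad(E\to0). \tag{6}$$

We call $p$ the *growth exponent*. Strict complementarity and dual nondegeneracy give $p=2$ [8]. By (4), doubling preserves both uniqueness and $p$.

No $g_i$ vanishes at a unique solution, since otherwise $v_i$ could be changed freely. Assumption 4.1 therefore holds from every start with small enough $F$.

For a convex function, the field $Y(x)=x-x^\star$ is Lipschitz and satisfies $\langle\nabla f,Y\rangle\ge f-f^\star$. The next lemma gives a substitute near any level $\bar f$.

**Lemma 4.2.** *Fix $\bar f\in\mathbb R$, and let $\Sigma_E=\{V\in\mathcal M:E/2\le f(V)-\bar f\le E\}$. There are $\kappa\in(0,\frac12]$, $E_0\in(0,1]$ and $K$ such that, for each $0<E\le E_0$, some $Y:\Sigma_E\to\mathbb R^{k\times n}$ satisfies*

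$$\langle\operatorname{grad}f(V),Y(V)\rangle\ge E,\qquad\|Y(V)\|\le KE^\kappa,\qquad\|Y(V)-Y(V')\|\le K\|V-V'\|.$$

*If the solution is unique and $\bar f=f^\star$, one can take $\kappa=1/p$.*

This field bounds the time needed to halve the error.

**Lemma 4.3.** *Let $C$ be bipartite and let Assumption 4.1 hold. Take $\bar f,\kappa,E_0$ from Lemma 4.2, and suppose that $f-\bar f=E\in(0,E_0]$. Then any*

$$L\ \ge\ K\Big(\frac1\epsilon+\frac{\epsilon}{E^{1-2\kappa}}\Big)$$

*consecutive sweeps with $\epsilon\le1-\beta\le2\epsilon$ bring $f-\bar f$ below $E/2$. Here $K$ does not depend on $E$, $\epsilon$ or the start.*

The best $\epsilon$ depends on the unknown $\kappa$. The ramp tries every scale in the right order.

**Lemma 4.4.** *In the same setting, suppose that $\kappa<\frac12$ and $f(V_0)-\bar f\le E_0$. After the ramp of length $T\geq2$,*

$$f(V_T)-\bar f\le K\,(T/\log T)^{-2/(1-2\kappa)}.$$

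These lemmas lead to our two main results.

**Theorem 4.1** (Global accelerated convergence).

*(a) Run Algorithm 1 on a bipartite instance from any start, and suppose that Assumption 4.1 holds. Then $V_t$ converges to a critical point $\bar V$, and*

$$0\le f(V_t)-f(\bar V)=O(t^{-2-\nu}).$$

*The exponent $\nu>0$ depends only on $C$ and $k$. The implied constant may also depend on the start.*

*(b) For arbitrary $C$, part (a) applies to the doubled instance from every start. The iterates $(U_t,W_t)$ converge to a pair $(\bar V,\bar V)$. For almost every start in $\mathcal M\times\mathcal M$, the point $\bar V$ is second-order critical for (2).*

*(c) Suppose in addition that $k>n/2$, or that $k(k+1)/2>n$ and $C$ lies outside a null set. Then, for almost every start,*

$$f(U_t)-f^\star=O(t^{-2-\nu}).$$

**Theorem 4.2** (Sharp local rates). *Suppose that the solution is unique, with growth exponent $p$. Fix a sufficiently small $E_0>0$. Let $\mathcal E(T)$ be the supremum of $F(V_T)$ over starts with $F(V_0)\le E_0$. If $p>2$, the following hold with $q=p/(p-2)$.*

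*(a) For each constant $\beta\in[0,1)$, we have $\mathcal E(T)=\Theta(T^{-q})$. Moreover, $F(V_t)=\Theta(t^{-q})$ for every start in a nonempty open set.*

*(b) For every choice of momenta in $[0,1]$, even an adaptive one, $\mathcal E(T)=\Omega(T^{-2q})$.*

*(c) If $C$ is bipartite, the ramp of length $T$ gives $\mathcal E(T)=O((T/\log T)^{-2q})$.*

*If $p=2$, each constant $\beta\in[0,1)$ converges linearly, and the ramp gives $\mathcal E(T)\le e^{-\Omega(T/\log T)}$.*

## 5 Degenerate Instances

In both examples, $F$ is a sum of squared norms of linear combinations of the columns, and $C$ is the off-diagonal part of this quadratic form. Both work for every $k\ge2$.

### 5.1 A Chain

This construction follows the repeated-squaring examples of Sturm [19]. Tanigawa [20] gives related examples for matrix completion.

**Proposition 5.1.** *For each $m\ge1$, there is an integer instance with $n=2m+3$, a unique solution, and $p=2^{m+1}$. Hence $q=1+1/(2^m-1)$.*

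*Proof.* The columns are $e_0,e_1,e_2$ and $a_j,b_j$ for $1\le j\le m$. Put $o_j=e_{j\bmod2}$, $\Delta_0=0$ and $\Delta_j=a_j-b_j$. Let

$$F=\|e_0+e_1+e_2\|^2+\sum_{j=1}^m\|a_j+b_j-2o_j-\Delta_{j-1}\|^2.$$

For unit vectors,

$$\|\Delta_j\|^2=4-\|a_j+b_j\|^2\le4\big(2-\|a_j+b_j\|\big)\le4\big(\sqrt F+\|\Delta_{j-1}\|\big).$$

By induction, $\|\Delta_j\|$, $\|a_j-o_j\|$ and $\|b_j-o_j\|$ are $O(F^{2^{-j-1}})$. Also, $e_0,e_1,e_2$ lie within $O(\sqrt F)$ of three unit vectors at mutual angles $120^\circ$. So the solution is unique and $\ell=O(F^{2^{-m-1}})$.

For the reverse bound, work in a plane. Take $e_0+e_1+e_2=0$ and $a_1+b_1=(2-\eta)o_1$ with $\eta\to0^+$. Then $\|\Delta_1\|=\Theta(\sqrt\eta)$.

Inductively, $\Delta_j$ is orthogonal to $a_j+b_j=2o_j+o(1)$. After swapping $a_j$ and $b_j$ if necessary, we get

$$\|2o_{j+1}+\Delta_j\|^2=4-(2\sqrt3+o(1))\|\Delta_j\|.$$

Write $2o_{j+1}+\Delta_j$ as a sum $a_{j+1}+b_{j+1}$ of unit vectors. Then $\|\Delta_{j+1}\|^2=\Theta(\|\Delta_j\|)$. At the end, $F=\eta^2$ and $\ell\ge\|\Delta_m\|/\sqrt2=\Omega(\eta^{2^{-m}})$. ∎

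By Theorem 4.2(a), these instances converge sublinearly from open sets arbitrarily near the optimum, although Assumption 4.1 holds. This contradicts [21, Theorem 3.3] and [14, Theorem 4.1]. The gap in [14] is in the proof of its Lemma 4.2, where a product $V^\top VS^*$ of two positive semidefinite matrices is treated as positive semidefinite.

### 5.2 The Effect of a Third Block

Up to a sign change, the next instance is a known example without strict complementarity [6, Section 7.2].

**Proposition 5.2.** *Let $n=3$, $c_{12}=1$ and $c_{13}=c_{23}=2$. The solution is unique and $p=4$. Without doubling, every schedule $\beta_t\in[0,1]$ has $\mathcal E(T)=\Omega(T^{-2})$. After doubling, the ramp has $\mathcal E(T)=O((T/\log T)^{-4})$.*

*Proof.* Here $F=\|\sum_ih_iv_i\|^2$ with $h=(1,1,2)$. As above, $F\ge\|v_1-v_2\|^4/16$ and $\ell=O(F^{1/4})$. Start in a coordinate plane from

$$v_{1,2}=(\cos\theta,\pm\sin\theta),\qquad v_3=(-1,0).$$

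Then $F\le\theta^4$ and $\ell=\Theta(\theta)$, so $p=4$. The last claim follows from Theorem 4.2(c).

For the lower bound, let $x_i$ be $h_i$ times the second coordinate of $v_i$, and let $\sigma=x_1+x_2+x_3$. We have $g_i=h_i^2v_i-h_i\sum_jh_jv_j$, and $F\le\theta^4$ throughout the run. Hence $y_i=h_i^2+O(\theta^2)$ and $w_i=1+O(\theta^2)$, and (3) gives

$$\hat x_i=x_i-(1+\beta)\sigma+O(\theta^2\|x\|).$$

Ignore the error term first. One sweep then gives $\hat\sigma=-\beta^3\sigma$ and

$$\hat x-x=-(1+\beta)\sigma\,(1,-\beta,\beta^2)=(\hat\sigma-\sigma)(1,-1,1)+O\big((1-\beta)|\sigma|\big).$$

Since $(1-\beta)|\sigma|\le|\sigma|-|\hat\sigma|$, both terms telescope. So all products of these linear sweeps are bounded by one constant. They also fix the initial vector $x^{(0)}=\sin\theta\,(1,-1,0)$.

Restoring the error term yields

$$\|x^{(t)}-x^{(0)}\|\le K\theta^2\sum_{s<t}\|x^{(s)}\|.$$

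Take $\theta^2=a/T$ with $a$ small. By induction, $\|x^{(t)}-x^{(0)}\|\le\|x^{(0)}\|/2$ for $t\le T$. After $T$ sweeps we therefore have $\|v_1-v_2\|\ge\sin\theta$, and so $F=\Omega(T^{-2})$. ∎

## 6 Local Convergence Rates

### Proof of Lemma 4.1

Drop the index $i$ and put $\Delta=\hat v-v$. By (3),

$$(1+\beta)u=w\hat v+\beta v. \tag{7}$$

Taking squared norms gives $(w-1)(w+1+2\beta)=w\beta d^2$, so $0\le w-1\le d^2$. The decrease of $f$ is $2y\langle u,\Delta\rangle=y\frac{w-\beta}{1+\beta}d^2$, which proves (a).

Next, $(1+\beta)(u-v)=w\Delta+(w-1)v$ and $d\le2$ give $\|u-v\|\le5d$. The vector $\hat v$ is the projection of $v+(1+\beta)(u-v)$ onto the unit ball, so $d\le2\|u-v\|$.

Let $P_v=I-vv^\top$. From (7),

$$(1+\beta)P_vu=wP_v\hat v=w\big(\Delta+\tfrac{d^2}2v\big),\qquad(1+\beta)P_{\hat v}u=\beta P_{\hat v}v=\beta\big(-\Delta+\tfrac{d^2}2\hat v\big).$$

Both $P_v\hat v$ and $P_{\hat v}v$ have norm at most $d$, which completes (b). The sum of the two right-hand sides has norm at most $(1-\beta)d+d^3+2d^2$, which proves (c). ∎

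We record three consequences for a whole sweep $V\mapsto\hat V$ under Assumption 4.1. With $s=\|\hat V-V\|$,

$$f(V)-f(\hat V)\ge\tfrac\delta2(1-\beta)s^2,\qquad\|\operatorname{grad}f(V)\|\le Ks,\qquad s\le K\sqrt{f(V)-f^\star}. \tag{8}$$

The first is (a). The second follows from (b), because the gradient is Lipschitz and every intermediate state lies within $s$ of $V$. The third also follows from (b), because replacing $v_i$ by $u_i$ would lower $f$ by $y_i\|u_i-v_i\|^2$.

### Proof of Lemma 4.2

We first construct $Y$ on finite sets, by differentiating a nearly worst finite set with respect to $E$. By (S1), $\Sigma_E$ is either empty for all small $E$ or nonempty for all small $E$. Only the second case needs an argument.

*Choosing the finite set.* Put $N=2^{kn}$. For $B\ge1$ and $\mathbf z=(z_1,\dots,z_N)\in\Sigma_E^N$, consider the system

$$\langle\operatorname{grad}f(z_i),Y_i\rangle\ge E,\qquad\|Y_i-Y_j\|\le B\|z_i-z_j\|\qquad(1\le i,j\le N). \tag{9}$$

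Let $\alpha(B,E,\mathbf z)$ be the least value of $\max_i\|Y_i\|$ over solutions of (9), capped at $1$. Set $\alpha=1$ if there is no solution. Let $\bar\alpha(B,E)=\sup_{\mathbf z}\alpha(B,E,\mathbf z)$. By (S1), there is a semialgebraic choice $\mathbf z(B,E)$ with $\alpha\ge\bar\alpha/2$.

*Choosing $B$.* By (S2), each function $h=\|z_i(B,E)-z_j(B,E)\|$ satisfies a nonzero polynomial equation $P_{ij}(B,E,h)=0$. Let $d_0$ bound the degrees of these polynomials. For all but finitely many $B$, none of the $P_{ij}(B,\cdot,\cdot)$ vanishes identically. Fix such a $B>3d_0$.

Now each $h$ either vanishes for small $E$ or is $\Theta(E^\rho)$ with $\rho\geq0$. In the second case, two distinct monomials of $P_{ij}(B,\cdot,\cdot)$ must have the same order in $E$. This forces $\rho\le d_0$.

*Solving the system.* Put $Y_i=3Ez_i'(E)$. Since $E/2\le f(z_i(E))-\bar f\le E$, the Puiseux expansion of this function starts with $\theta_iE$ for some $\theta_i\ge\frac12$. For small $E$, it follows that

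$$\langle\operatorname{grad}f(z_i),Y_i\rangle=3E\,\frac{d}{dE}f(z_i(E))\ge E.$$

By (S3),

$$\|Y_i-Y_j\|\le(3d_0+o(1))\|z_i-z_j\|\le B\|z_i-z_j\|.$$

Each $z_i$ is bounded, so $Y_i=O(E^\kappa)$ for some $\kappa\in(0,\frac12]$. Hence $\bar\alpha(B,E)\le KE^\kappa<1$ for small $E$.

*Passing to all of $\Sigma_E$.* By the definition of $\bar\alpha$, every set of at most $N$ points admits a $B$-Lipschitz selection from the compact convex sets

$$\Gamma(z)=\{Y:\ \|Y\|\le KE^\kappa,\ \langle\operatorname{grad}f(z),Y\rangle\ge E\}.$$

Theorem 2.2 gives the required field.

*Unique solutions.* Let $\bar f=f^\star$. Call $i$ and $j$ equivalent if $\|z_i-z_j\|=O(E^{1/p})$. By (6) and (S1), each class has a semialgebraic curve $Q(E)\in O(k)$ such that $Qz_i-V^\star=O(E^{1/p})$ for all its members. On this class, use

$$Y_i=3E\,Q^\top(Qz_i)'$$

instead. Then $Y_i=O(E^{1/p})$ by (S3).

Orthogonal transformations preserve $f$ and distances. So the first inequality of (9) holds as before, and the second holds within each class. Between different classes, $\|Y_i-Y_j\|=O(E^{1/p})=o(\|z_i-z_j\|)$. Thus $\kappa=1/p$ works. ∎

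### Proof of Lemma 4.3

We test the iteration against $Y$. This is a discrete form of the multiplier method for damped second-order systems. In the Łojasiewicz setting, the usual multiplier is the gradient itself [12].

Suppose that $L\ge1/\epsilon$ sweeps fail to bring $f-\bar f$ below $E/2$. Let $z_0,\dots,z_{2L}$ be the states separated by half-sweeps. They all lie in $\Sigma_E$. With $d_s=\|z_{s+1}-z_s\|$, Lemma 4.1(a) gives

$$\sum_{s<2L}d_s^2\le\frac{E}{\delta\epsilon}. \tag{10}$$

Split $\operatorname{grad}f(z_s)=G_s+H_s$, where $G_s$ is supported on the block about to be updated and $H_s$ on the other block. Since there are only two blocks, $G_s$ and $H_{s+1}$ belong to the same block, before and after its update. Lemma 4.1(b,c) yields

$$\|H_{s+1}\|\le Kd_s,\qquad\|G_s+H_{s+1}\|\le K(\epsilon d_s+d_s^2).$$

Put $a_s=\langle G_s,Y(z_s)\rangle$ and $b_s=\langle H_s,Y(z_s)\rangle$. By Lemma 4.2, we have $a_s+b_s\ge E$ and $|b_{s+1}|\le KE^\kappa d_s$. Moreover,

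$$a_s+b_{s+1}=\langle G_s+H_{s+1},Y(z_s)\rangle+\langle H_{s+1},Y(z_{s+1})-Y(z_s)\rangle\le K(\epsilon E^\kappa d_s+d_s^2).$$

Use the weights $\chi_s=\min(s,2L-s)/L$, which vanish at both ends and sum to $L$. Since $|\chi_{s+1}-\chi_s|=1/L\le\epsilon$,

$$LE\le\sum_{s}\chi_s(a_s+b_s)=\sum_{s<2L}\big[\chi_s(a_s+b_{s+1})+(\chi_{s+1}-\chi_s)b_{s+1}\big]\le K\sum_{s<2L}(\epsilon E^\kappa d_s+d_s^2).$$

Now apply $K\epsilon E^\kappa d_s\le E/4+K^2\epsilon^2E^{2\kappa-1}d_s^2$ and (10):

$$\frac{LE}2\le\big(K^2\epsilon^2E^{2\kappa-1}+K\big)\frac{E}{\delta\epsilon}.$$

This bounds $L$ by a constant times $1/\epsilon+\epsilon E^{2\kappa-1}$. ∎

### Proof of Lemma 4.4

Put $R=T/\log_2T$ and $\gamma=2/(1-2\kappa)$. For $1\le j\le\log_2T$, let stage $j$ consist of the sweeps with $(j-1)R<t\le jR$. It contains at least $R-1$ sweeps, and each has $2^{-j}\le1-\beta_t\le2^{1-j}$.

Suppose that the error is at most $2^{-(j-1)\gamma}$ when stage $j$ begins. This holds for $j=1$. While the error exceeds $2^{-j\gamma}$, Lemma 4.3 with $\epsilon=2^{-j}$ halves it every $K2^j$ sweeps. So the stage ends with error at most $2^{-j\gamma}$, provided that $\lceil\gamma\rceil K2^j\le R-1$.

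For large $T$, the last such $j$ has $2^j=\Theta(R)$. Later sweeps do not increase $f$. ∎

### Proof of Theorem 4.2

Part (c) is Lemma 4.4 with $\kappa=1/p$. Below, write $F_t=F(V_t)$.

*Upper bounds for constant momentum.* Lemma 4.2 with $E=F(V)$ gives $\|\operatorname{grad}f\|\ge aF^{1-1/p}$. For isolated zeros, this exponent is due to Gwoździewicz [11]. By (8),

$$F_{t+1}\le F_t-a(1-\beta)F_t^{2-2/p}.$$

If $p=2$, this is linear convergence. It also gives the claim for the ramp, whose first $\lfloor T/\log_2T\rfloor$ sweeps have $\beta\le\frac12$. If $p>2$, then $2-2/p=1+1/q$. Thus $F_t^{-1/q}$ grows by at least a constant per sweep, and $F_t=O(t^{-q})$.

*Part (b).* By (6), there is a start with $F\le E$ and $\ell\ge aE^{1/p}$. By (8), $T$ sweeps move it by at most $KT\sqrt E$. Choose $E=\Theta(T^{-2q})$ so that this is at most $\frac a2E^{1/p}$. Then $\ell(V_T)\ge\frac a2E^{1/p}$, and (6) gives $F_T=\Omega(E)$.

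It remains to find the open set in (a). We show that a horn-shaped region is invariant, in the spirit of Kurdyka, Mostowski and Parusiński [15]. By (8), a sweep of length $s$ lowers $F$ by at least $a_0s\|\operatorname{grad}f\|$, for some $a_0>0$. Put $M=p/a_0$.

*The gradient is large near the boundary of a horn.* Define

$$\Omega(r)=\{V\in\mathcal M:\ \|V-V^\star\|=\ell(V)=r,\ \ r\|\operatorname{grad}f(V)\|\le MF(V)\}.$$

For $e\in F(\Omega(r))$, choose semialgebraically a point $V(r,e)\in\Omega(r)$ with $F=e$. Each of its coordinates ranges over an interval of length at most $2r$. By (S4), $\int\|\partial_eV\|\,de\le Kr$.

Differentiating $F(V(r,e))=e$ gives $1\le(Me/r)\|\partial_eV\|$. Hence

$$\int_{F(\Omega(r))}\frac{de}e\le KM.$$

For small $r$, the set $r^{-p}F(\Omega(r))$ therefore consists of a fixed number of points and intervals, each interval having a bounded ratio of endpoints. The endpoints are semialgebraic in $r$. So, as $r\to0$, each piece either stays bounded or escapes to infinity.

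Fix $\lambda$ with $\lambda/2$ above all the bounded pieces. By orthogonal invariance, for small $\ell$ we obtain

$$\tfrac\lambda2\ell^p\le F\le\lambda\ell^p\quad\Longrightarrow\quad\ell\,\|\operatorname{grad}f\|>MF. \tag{11}$$

*The horn is invariant.* Let $\mathcal O=\{V:F<\lambda\ell^p,\ F<E_1\}$ with $E_1$ small. This set is open. By (6), it is nonempty if $\lambda$ was chosen large enough.

For $V\in\mathcal O$, (8) gives $s\le K\ell^{p/2}$. Since $p>2$, we may assume $ps/\ell\le\frac12$. Also $\ell(\hat V)^p\ge\ell^p(1-ps/\ell)$.

If $F<\frac\lambda2\ell^p$, it follows at once that $\hat V\in\mathcal O$. Otherwise (11) gives $F(\hat V)\le F\,(1-ps/\ell)$, and again $\hat V\in\mathcal O$.

*Convergence in the horn is slow.* Let $V_0\in\mathcal O$ and $\psi_t=F_t^{-1/q}$. By (8) and Cauchy–Schwarz, $\|V_{t+L}-V_t\|\le K\sqrt{LF_t}$. For $L\le a\psi_t$ with $a$ small, this is at most $\frac12(F_t/\lambda)^{1/p}\le\ell(V_t)/2$. Then (6) gives

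$$\psi_{t+L}\le K\psi_t\qquad\text{for }0\le L\le a\psi_t.$$

Shrink $E_1$ so that $a\psi_0\ge1$. Define $t_0=0$ and $t_{j+1}=t_j+\lfloor a\psi_{t_j}\rfloor$. For $t_{j+1}\le t\le t_{j+2}$,

$$\psi_t\le K^2\psi_{t_j}\le2K^2t_{j+1}/a\le2K^2t/a.$$

Thus $F_t=\Omega(t^{-q})$. ∎

## 7 Convergence to a Second-Order Critical Point

We now prove Theorem 4.1.

### Proof of part (a)

The values $f(V_t)$ decrease to a limit $\bar f$. Apply Lemma 4.2 at this level, lowering $\kappa$ below $\frac12$ if necessary. Every late ramp starts with error at most $E_0$, so Lemma 4.4 applies to it. At time $t$, the last completed ramp has length at least $t/4$. Hence $f(V_t)-\bar f=O(t^{-2-\nu})$ for some $\nu>0$ depending only on $\kappa$.

During a ramp of length $T$, we have $1-\beta\ge1/T$. By (8), the squared lengths of its sweeps sum to $O(T^{-1-\nu})$. By Cauchy–Schwarz, their lengths sum to $O(T^{-\nu/2})$. This is summable over $T=2,4,8,\dots$, so $V_t$ converges.

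The limit is critical by (8). By (S5), only finitely many levels $\bar f$ can occur, so $\nu$ can be chosen independently of the start. ∎

### Proof of parts (b) and (c)

Observation 3.1 verifies Assumption 4.1. Let $\mathsf N$ denote columnwise normalization. By Lemma 4.1(b), the limit satisfies $\bar U=\mathsf N(\bar WA)$ and $\bar W=\mathsf N(\bar UA)$. Therefore

$$\langle\bar WA,\bar U\rangle\ge\langle\bar WA,\bar W\rangle,\qquad\langle\bar UA,\bar W\rangle\ge\langle\bar UA,\bar U\rangle.$$

Adding these inequalities and using $A\succ0$ gives $\bar U=\bar W=:\bar V$.

To exclude saddles, we follow the outline of [16]. Since the momentum varies, we use an invariant cone in place of the stable manifold theorem.

*Linearization.* List the block about to be updated first. A half-sweep is then

$$(V',V)\mapsto\big(V,\ \mathsf N((1+\beta)\mathsf N(VA)-\beta V')\big).$$

Let $\bar y_i=\|(\bar VA)_i\|$, and give the tangent space at $\bar V$ the norm $|\xi|^2=\sum_i\bar y_i\|\xi_i\|^2$. The derivative of a half-sweep at $(\bar V,\bar V)$ is

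$$(\xi',\xi)\mapsto\big(\xi,\ (1+\beta)J\xi-\beta\xi'\big),\qquad(J\xi)_i=P_{\bar v_i}(\xi A)_i/\bar y_i. \tag{12}$$

The operator $J$ is self-adjoint and positive definite, with quadratic form $\langle\xi A,\xi\rangle$. The Hessian form of $f$ is $2(|\xi|^2-\langle\xi A,\xi\rangle)$.

Suppose that $\bar V$ is not second-order critical. Then $J$ has eigenvalues above $1$. Let $\sigma$ be the least of them. Write $\xi=\xi_++\xi_0$ according to whether the eigenvalue exceeds $1$.

*An invariant cone.* Choose $\eta>0$ with $1+\eta<\sigma$. Consider the coordinates $(x',x)$ along an eigenvector with eigenvalue $\mu\le1$.

- If $\mu<1$, the positive definite form $x'^2+x^2-2\mu xx'$ does not increase under (12). Indeed, it is symmetric in $x,x'$ and equals $(x'-\mu x)^2+(1-\mu^2)x^2$, and the new coordinate satisfies $x''-\mu x=-\beta(x'-\mu x)$.
- If $\mu=1$, the norm $((x-x')^2+\eta^2x^2)^{1/2}$ grows by a factor of at most $1+\eta$.

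Together these give a norm $\|(\xi_0',\xi_0)\|_0$ that grows by a factor of at most $1+\eta$, for every $\beta\in[0,1]$. Consider the cone

$$|\xi_+|\ge\max\big\{|\xi'_+|,\ \|(\xi'_0,\xi_0)\|_0\big\}.$$

On it, the new component $\xi_+$ has norm at least $((1+\beta)\sigma-\beta)|\xi_+|\ge\sigma|\xi_+|$. The other two quantities become at most $(1+\eta)|\xi_+|$.

These margins are uniform in $\beta$. They therefore persist for differences of nonlinear trajectories inside a small closed ball $\mathcal B$, in a chart at $(\bar V,\bar V)$. A nonzero difference in the cone stays in the cone and grows geometrically while both trajectories remain in $\mathcal B$.

*Null sets.* Fix a time, and consider the closed set of states whose trajectories stay in $\mathcal B$ from then on. It meets each line with a fixed direction $(0,\xi_+)$ at most once. By Fubini's theorem, it is null.

Its preimage under the earlier updates is also null. To see this, note that every momentum in (5) is positive. For fixed $u$, the map $v\mapsto\mathsf N((1+\beta)u-\beta v)$ is then a local diffeomorphism outside the null set $\{\langle u,v\rangle=\beta/(1+\beta)\}$. By Fubini's theorem again, each column update pulls null sets back to null sets.

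Countably many interiors of such balls cover all fixed points that are not second-order critical. Taking the union over these balls and over all times proves (b).

Under the hypotheses of (c), Theorem 2.1 gives $f(\bar V)=f^\star$. By (4),

$$f(U_t)-f^\star\le2\big(\tilde f(U_t,W_t)-\tilde f(\bar V,\bar V)\big)=O(t^{-2-\nu}).\qquad∎$$

## 8 Conclusion and Future Directions

On bipartite instances, and hence on all doubled ones, the ramp raises the worst-case local exponent of Mixing Method++ from $1$ to $2$, which is the best possible for any schedule. The argument for the upper bound uses only semialgebraicity, compactness and the estimates of Lemma 4.1, so it may apply to other two-block over-relaxation methods.

Two questions remain open. The first is whether the constants in Lemma 4.2 can be bounded usefully for natural families of graphs. The second is whether the exact squaring in Theorem 4.2 extends to instances with several solutions.
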